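# A Short Proof of Geometric Median in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Cohen, Lee, Miller, Pachocki and Sidford proved that a $(1+\epsilon)$-approximate geometric median of $n$ points in $\mathbb R^d$ can be found, with constant probability, in time $O(nd\log^3\frac n\epsilon)$. We give a short, self-contained proof of their theorem. It also lowers the running time to $O(nd\log\frac1\epsilon\,(\log\log\frac1\epsilon)^2)$ and allows arbitrary positive weights.

The algorithm repeats three operations: take a Weiszfeld step on a smoothed objective, search in the direction of a randomly sampled input point, and reduce the smoothing by a constant factor. One identity shows that a sampled direction is useful at least half the time. The proof uses no Hessians, eigenvectors or barrier functions.

## 1 Introduction

Given points $a_1,\dots,a_n\in\mathbb R^d$ and positive weights $w_1,\dots,w_n$, scaled to sum to $1$, the Fermat–Weber problem asks for

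$$
x_*\in\arg\min_{x\in\mathbb R^d}f(x)\quad\text{where}\quad f(x)=\sum_{i\in[n]}w_i\|x-a_i\|_2 .
$$

With equal weights, $x_*$ is the *geometric median*, a basic object in facility location, clustering and robust estimation. A point $x$ is *$(1+\epsilon)$-approximate* if $f(x)\le(1+\epsilon)f(x_*)$.

The main theorem of Cohen et al. [4, Theorem 1] says that such a point can be computed with constant probability in time $O(nd\log^3\frac n\epsilon)$. Their algorithm is an interior point method. Each iteration approximates the lowest eigenvector of a Hessian and runs a noisy line search along it, in which every query is itself a constrained minimization. The analysis tracks how the Hessian and this eigenvector vary, both near the central path and along it.

We prove the theorem with a different algorithm that needs none of these components. For failure probability $q$, its running time (Theorem 1) is

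$$
O\big(nd\cdot L\cdot\log L\cdot\log(L/q)\big),\qquad L=\log_2(4/\epsilon).
$$

This implies the $O(nd\log^3\frac n\epsilon)$ bound. It also gives the $O(nd\log^3\frac1\epsilon)$ bound of [4] and its weighted version, which were obtained there by adding a second algorithm and a rounding argument. We neither use nor reprove that second algorithm, which runs in time $O(d\epsilon^{-2})$.

### 1.1 Previous Work

The classical method is Weiszfeld's iteration [11], which moves to the average of the input points, weighted by their inverse distances from the current point. Beck and Sabach [1] survey its history and analysis. Eyster, White and Wierwille [6] combined the iteration with the smoothing used here, under the name *hyperboloid approximation*.

Before [4], Xue and Ye [12] had obtained logarithmic dependence on $1/\epsilon$ by an interior point method, and Chin et al. [3] had obtained linear dependence on $d$ by multiplicative weights. Later work includes differentially private algorithms [7] and coresets from uniform samples [2]. Minsker and Strawn [8] prove a data-dependent growth bound for $f$ and study accelerated gradient and Newton methods on a smoothed objective. We know of no proof of a nearly linear running time with polylogarithmic dependence on $1/\epsilon$ other than the one in [4].

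| Year | Authors | Runtime | Comments |
|---|---|---|---|
| 1937 | Weiszfeld [11] | – | Reweighted averaging |
| 1973 | Eyster et al. [6] | – | Smoothed reweighted averaging |
| 1997 | Xue and Ye [12] | $\tilde O((d^3+d^2n)\sqrt n\log\frac1\epsilon)$ | Interior point |
| 2013 | Chin et al. [3] | $\tilde O(dn^{4/3}\epsilon^{-8/3})$ | Multiplicative weights |
| 2016 | Cohen et al. [4] | $O(d\epsilon^{-2})$ | Stochastic subgradients |
| 2016 | Cohen et al. [4] | $O(nd\log^3\frac n\epsilon)$ | Long step interior point |
| – | **This paper** | $O(nd\log\frac1\epsilon(\log\log\frac1\epsilon)^2)$ | Averaging and random lines |

*Table 1: Selected algorithms for the geometric median.*

Several of our ingredients are borrowed. From [4] we take the overall plan: start at the mean, follow a path of smoothed minimizers in constant-factor steps, and treat one difficult direction by line search. Lemma 1 is the standard upper bound behind Weiszfeld's method (see [1]). Reducing the smoothing between reweighting steps is familiar from sparse recovery [5]. Lemma 5 adapts the usual comparison with a point part of the way to the optimum, as in [9]. Drawing search directions from the data is reminiscent of the randomized Kaczmarz method [10]. What we believe to be new is Lemma 3, together with its use in place of an eigenvector computation.

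### 1.2 Overview of the Algorithm

#### Smoothing Primer

Replace each distance $\|x-a_i\|$ by $r_i=\sqrt{\|x-a_i\|^2+\delta^2}$. The resulting objective $f_\delta$ is within $\delta$ of $f$. We follow its minimizer $x_\delta$ as $\delta$ falls from about $f(x_*)$ to about $\epsilon f(x_*)$.

Weiszfeld's step moves from $x$ to the mean of the $a_i$ under the distribution $p_i\propto w_i/r_i$. Equivalently, it is a gradient step of size $1/W$, where $W=\sum_i w_i/r_i$.

#### Difficulties

Reducing $\delta$ by a constant factor adds $O(\delta^2W)$ to the optimality gap, and each iteration has to recover this loss. If the input is nearly collinear, $f_\delta$ can be almost flat in one direction. A point with a gap of order $\delta^2W$ may then be much farther than $\delta$ from $x_\delta$, and gradient steps make little progress. This flat direction is the eigenvector computed in [4].

#### Beyond Weiszfeld's Method

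When the input is nearly collinear, the input points themselves indicate the flat direction. The following statement makes this precise, and it holds for every input:

> If the gap at $x$ is at most a small constant times $\delta^2W$, and $i$ is drawn from $p$, then with probability at least $\frac12$ the line through $x$ and $a_i$ passes within distance $\delta$ of $x_\delta$.

To prove it, we write the gap exactly as $\frac W2\,\mathbb E Z_i$, where $Z_i$ is a sum of two squares that exceeds $\delta^2/2$ whenever the line misses. Markov's inequality does the rest.

#### Building an Algorithm

Suppose the line passes within $O(\delta)$ of $x_\delta$. After a Weiszfeld step, move parallel to the line, a fraction $\lambda$ of the way to $x_\delta$. By convexity this gains $\lambda$ times the gap, while the error in the direction costs only $O(\lambda^2\delta^2W)$. For a small constant $\lambda$, the net gain pays for reducing $\delta$.

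The step length only has to be right up to a factor of two. The line search is therefore a binary search in a list of $O(L)$ numbers.

### 1.3 Paper Organization

Section 2 fixes notation. Section 3 states four facts about the path of smoothed minimizers, and Section 4 gives the algorithm and the main theorem. Appendices A and B contain the proofs for these two sections. No proof relies on a cited result.

## 2 Notation

### 2.1 General Notation

We write $\|\cdot\|$ for the Euclidean norm. As in [4], running times count operations on real numbers. We use arithmetic, comparisons, square roots and uniform random draws from $[0,1]$. We have not tried to optimize constants.

### 2.2 Problem Notation

Let $f_*=f(x_*)$, let $\bar a=\sum_i w_ia_i$ be the mean, and let $R=f(\bar a)$. If $R=0$ then $\bar a$ is optimal, so we assume $R>0$. Since the weights sum to $1$, the triangle inequality gives

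$$
|f(x)-f(z)|\le\|x-z\|\le f(x)+f(z)\qquad\text{for all }x,z. \tag{2.1}
$$

Let $u_i(x)=(x-a_i)/\|x-a_i\|$, with $u_i(x)=0$ if $x=a_i$.

### 2.3 Smoothed Objective Notation

For $\delta>0$ define

$$
r_i^\delta(x)=\sqrt{\|x-a_i\|^2+\delta^2},\qquad
f_\delta(x)=\sum_i w_i\,r_i^\delta(x),\qquad
W_\delta(x)=\sum_i\frac{w_i}{r_i^\delta(x)} .
$$

Up to scaling, $f_\delta$ is the simpler objective mentioned in a footnote of [4], to which the analysis there was not known to extend. We have

$$
\max\{f(x),\delta\}\le f_\delta(x)\le f(x)+\delta
\qquad\text{and}\qquad
\frac1{f_\delta(x)}\le W_\delta(x)\le\frac1\delta . \tag{2.2}
$$

The lower bound on $W_\delta$ is Jensen's inequality, and the other bounds hold term by term.

The *Weiszfeld distribution* and the *Weiszfeld step* at $x$ are

$$
p_i^\delta(x)=\frac{w_i}{r_i^\delta(x)\,W_\delta(x)}\qquad\text{and}\qquad T_\delta(x)=\sum_i p_i^\delta(x)\,a_i .
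$$

The function $f_\delta$ is convex and differentiable, and it tends to infinity with $\|x\|$. Let $x_\delta$ be a minimizer, so that

$$
\nabla f_\delta(x_\delta)=\sum_i w_i\frac{x_\delta-a_i}{r_i^\delta(x_\delta)}=0. \tag{2.3}
$$

Write $W_\delta^*=W_\delta(x_\delta)$, and call $\Delta_\delta(x)=f_\delta(x)-f_\delta(x_\delta)$ the *gap*. A point $x$ is **$\delta$-centered** if

$$
\Delta_\delta(x)\le\tfrac1{12}\,\delta^2W_\delta^* .
$$

This is the only invariant that the algorithm maintains.

## 3 Properties of the Smoothed Path

This section collects what we need to know about the path $\{x_\delta:\delta>0\}$. The central fact is Lemma 3.

### 3.1 How Fast Can the Objective Grow?

A single inequality bounds the effect of changing the point and of changing the smoothing.

**Lemma 1.** *Let $x,z\in\mathbb R^d$, let $\delta,\eta>0$, and let $y=T_\delta(x)$. Then*

$$
f_\eta(z)\le f_\delta(x)+\tfrac12W_\delta(x)\left(\|z-y\|^2-\|x-y\|^2+\eta^2-\delta^2\right).
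$$

### 3.2 How Much Does the Gap Change Along the Path?

We never need to know how far the minimizer moves when $\delta$ decreases. It is enough to compare objective values.

**Lemma 2.** *If $0<\eta<\delta$, then $W_\delta^*\le W_\eta^*$, and every $x$ satisfies*

$$
\Delta_\eta(x)\le\Delta_\delta(x)+\tfrac12(\delta^2-\eta^2)\,W_\eta^* .
$$

### 3.3 Which Way is the Minimizer?

Call an index $i$ *good for $(x,\delta)$* if some point of $x+\mathbb R\,u_i(x)$ is within distance $\delta$ of $x_\delta$.

**Lemma 3 (A Random Line Passes Near the Minimizer).** *Let $x$ be $\delta$-centered. Then $W_\delta(x)\le\frac32W_\delta^*$, and an index drawn from $p^\delta(x)$ is good for $(x,\delta)$ with probability at least $\frac12$.*

### 3.4 Where Do We Start and Stop?

The mean is centered for large $\delta$, and for small $\delta$ every centered point is nearly optimal.

**Lemma 4.** *We have $f_*\le R\le2f_*$, and $\bar a$ is $20R$-centered. For every $\delta>0$, every $\delta$-centered point $x$ satisfies $f(x)\le f_*+2\delta$.*

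## 4 Nearly Linear Time Geometric Median

The algorithm cannot tell which indices are good. It therefore draws a few and keeps the best point that any of them produces.

> **Algorithm 1:** $\mathtt{Median}(\epsilon,q)$
>
> **Input:** points $a_i$, weights $w_i$, accuracy $\epsilon\in(0,1)$, failure probability $q\in(0,\frac12]$.
>
> Set $x:=\bar a$, $R:=f(\bar a)$ and $\delta:=20R$.
>
> Set $S:=\{\pm2^{-j}R:\ j\in\mathbb Z,\ 0\le j\le\log_2(400/\epsilon)\}$.
>
> Set $K:=\lceil3000\ln(80/\epsilon)\rceil$ and $m:=\lceil\log_2(K/q)\rceil$.
>
> **While** $\delta>\epsilon R/4$:
>
> 1. Draw $m$ indices independently from $p^\delta(x)$.
> 2. Among the points $T_\delta(x)+t\,u_i(x)$, with $i$ a drawn index and $t\in S$, find one that minimizes $f_\delta$. Make it the new $x$.
> 3. Set $\delta:=(1-\frac1{3000})\delta$.
>
> **Output:** $x$.

### 4.1 Moving in an Approximate Direction

Suppose that after the Weiszfeld step we move in the direction from $x$ to some point $b$. The gain is linear in the step length, while the penalty for $b\ne x_\delta$ is quadratic.

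**Lemma 5.** *For all $x,b\in\mathbb R^d$, $\delta>0$ and $\lambda\in[0,\frac14]$,*

$$
\Delta_\delta\big(T_\delta(x)+\lambda(b-x)\big)\le(1-\lambda)\,\Delta_\delta(x)+\lambda^2\,W_\delta(x)\,\|b-x_\delta\|^2 .
$$

### 4.2 Line Searching

A good index supplies a suitable $b$, and $S$ contains a suitable step length. One good index is therefore enough to preserve the invariant.

**Lemma 6.** *Let $\epsilon R/4<\delta\le20R$ and $\eta=(1-\frac1{3000})\delta$. Suppose that $x$ is $\delta$-centered and that $i$ is good for $(x,\delta)$. Then every point $x'$ with*

$$
f_\delta(x')\le\min_{t\in S}f_\delta\big(T_\delta(x)+t\,u_i(x)\big)
$$

*is $\eta$-centered.*

### 4.3 Putting It All Together

**Theorem 1.** *Let $L=\log_2(4/\epsilon)$. Algorithm 1 runs in time $O(nd\cdot L\cdot\log L\cdot\log(L/q))$, and with probability at least $1-q$ its output satisfies $f(x)\le(1+\epsilon)f_*$.*

For constant $q$ the running time is $O(ndL\log^2L)$. It remains $O(nd\log^3\frac n\epsilon)$ when $q$ is any fixed positive power of $\epsilon/n$.

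## Appendix A: Properties of the Smoothed Path (Proofs)

### A.1 How Fast Can the Objective Grow?

**Proof of Lemma 1.** For $r>0$ and any $s$, the inequality $(s-r)^2\ge0$ rearranges to $s\le r+\frac{s^2-r^2}{2r}$. Apply this with $r=r_i^\delta(x)$ and $s=r_i^\eta(z)$, multiply by $w_i$, and sum. Writing $p=p^\delta(x)$, we get

$$
f_\eta(z)\le f_\delta(x)+\tfrac12W_\delta(x)\sum_i p_i\left(\|z-a_i\|^2-\|x-a_i\|^2+\eta^2-\delta^2\right).
$$

Since $y$ is the mean of the $a_i$ under $p$, every $v$ satisfies $\sum_ip_i\|v-a_i\|^2=\|v-y\|^2+\sum_ip_i\|y-a_i\|^2$. Substituting this for $v=z$ and $v=x$ gives the claim. ∎

### A.2 How Much Does the Gap Change Along the Path?

**Proof of Lemma 2.** Let $c=\frac12(\delta^2-\eta^2)>0$. Apply Lemma 1 with $z=x=x_\delta$. Then apply it with $z=x=x_\eta$ and the roles of $\delta$ and $\eta$ exchanged. This gives

$$
\begin{aligned}
f_\eta(x_\eta)&\le f_\eta(x_\delta)\le f_\delta(x_\delta)-cW_\delta^*,\\
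f_\delta(x_\delta)&\le f_\delta(x_\eta)\le f_\eta(x_\eta)+cW_\eta^* .
\end{aligned}
$$

Hence

$$
cW_\delta^*\le f_\delta(x_\delta)-f_\eta(x_\eta)\le cW_\eta^*,
$$

which proves the first claim. The second follows from the right-hand inequality and $f_\eta(x)\le f_\delta(x)$. ∎

### A.3 Which Way is the Minimizer?

**Proof of Lemma 3.** Write $W=W_\delta(x)$, $r_i=r_i^\delta(x)$, $s_i=r_i^\delta(x_\delta)$ and $\rho_i=r_i/s_i>0$. Expectations are over $i$ drawn from $p^\delta(x)$. Define

$$
Z_i=\big\|(x-a_i)-\rho_i(x_\delta-a_i)\big\|^2+\delta^2(1-\rho_i)^2 .
$$

Expanding the squares and using $\rho_is_i=r_i$,

$$
\begin{aligned}
Z_i&=r_i^2+\rho_i^2s_i^2-2\rho_i\big(\langle x-a_i,\,x_\delta-a_i\rangle+\delta^2\big)\\
&=2r_i^2-2\rho_i\big(s_i^2+\langle x-x_\delta,\,x_\delta-a_i\rangle\big)\\
&=2r_i\Big(r_i-s_i-\Big\langle x-x_\delta,\ \frac{x_\delta-a_i}{s_i}\Big\rangle\Big).
\end{aligned}
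$$

Multiply by $p_i^\delta(x)=w_i/(r_iW)$ and sum over $i$. The inner products sum to zero by (2.3), which leaves the identity

$$
\mathbb E\,Z_i=\frac{2\Delta_\delta(x)}{W}. \tag{A.1}
$$

Let $\mu=\mathbb E\rho_i=\frac1W\sum_iw_i/s_i=W_\delta^*/W$. Since $x$ is $\delta$-centered, (A.1) gives $\mathbb EZ_i\le\mu\delta^2/6$. Therefore

$$
(1-\mu)^2\le\mathbb E(1-\rho_i)^2\le\frac{\mathbb EZ_i}{\delta^2}\le\frac\mu6 .
$$

The inequality between the outer terms is equivalent to $(\mu-\frac23)(\mu-\frac32)\le0$, so $\frac23\le\mu\le\frac32$. The lower bound on $\mu$ is the claim $W\le\frac32W_\delta^*$. The upper bound gives $\mathbb EZ_i\le\delta^2/4$.

Now consider the point $b_i=a_i+(x-a_i)/\rho_i$, which lies in $x+\mathbb R\,u_i(x)$. If $i$ is not good, then $\|b_i-x_\delta\|>\delta$, and so

$$
Z_i=\rho_i^2\|b_i-x_\delta\|^2+\delta^2(1-\rho_i)^2>\delta^2\big(\rho_i^2+(1-\rho_i)^2\big)\ge\frac{\delta^2}2 .
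$$

By Markov's inequality, this happens with probability at most $\frac12$. ∎

### A.4 Where Do We Start and Stop?

**Proof of Lemma 4.** We have $\|\bar a-x_*\|\le\sum_iw_i\|a_i-x_*\|=f_*$, so (2.1) gives $f_*\le R\le2f_*$.

Take $\delta=20R$. By (2.2), $\delta\le f_\delta(x_\delta)\le f_\delta(\bar a)\le R+\delta$. Hence $\Delta_\delta(\bar a)\le R$ and, again by (2.2), $W_\delta^*\ge1/(21R)$. Thus $\frac1{12}\delta^2W_\delta^*\ge\frac{400}{252}R\ge\Delta_\delta(\bar a)$.

Finally, let $\delta>0$ be arbitrary and let $x$ be $\delta$-centered. By (2.2),

$$
f(x)\le f_\delta(x)\le f_\delta(x_*)+\tfrac1{12}\delta^2W_\delta^*\le f_*+\delta+\tfrac1{12}\delta\le f_*+2\delta .\qquad∎
$$

## Appendix B: Nearly Linear Time Geometric Median (Proofs)

### B.1 Moving in an Approximate Direction

**Proof of Lemma 5.** Let $y=T_\delta(x)$ and $e=b-x_\delta$. Then

$$
y+\lambda(b-x)=\lambda x_\delta+(1-\lambda)z,\qquad\text{where}\quad z=y+\frac{\lambda}{1-\lambda}\,(e+y-x).
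$$

Using $\|e+v\|^2\le\frac32\|e\|^2+3\|v\|^2$ and then $\lambda\le\frac14$,

$$
\|z-y\|^2\le\frac{\lambda^2}{(1-\lambda)^2}\Big(\tfrac32\|e\|^2+3\|x-y\|^2\Big)\le\frac{2\lambda^2}{1-\lambda}\|e\|^2+\|x-y\|^2 .
$$

Lemma 1 with $\eta=\delta$ now gives

$$
\Delta_\delta(z)\le\Delta_\delta(x)+\frac{\lambda^2}{1-\lambda}W_\delta(x)\|e\|^2 .
$$

Since $\Delta_\delta$ is convex and vanishes at $x_\delta$, we have $\Delta_\delta(\lambda x_\delta+(1-\lambda)z)\le(1-\lambda)\Delta_\delta(z)$. The lemma follows. ∎

### B.2 Line Searching

**Proof of Lemma 6.** We first choose the point $b$. Let $u=u_i(x)$ and $\alpha_0=\langle x_\delta-x,u\rangle$. The point $x+\alpha_0u$ is the orthogonal projection of $x_\delta$ onto $x+\mathbb Ru$, so it is within $\delta$ of $x_\delta$ because $i$ is good. Let $\alpha$ be a number closest to $\alpha_0$ subject to $|\alpha|\ge\delta$, and set $b=x+\alpha u$. Then $|\alpha-\alpha_0|\le\delta$, and Pythagoras' theorem gives

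$$
\|b-x_\delta\|^2\le2\delta^2 .
$$

Next we choose the step length. Both $x$ and $x_\delta$ are $\delta$-centered, so (2.1) and Lemma 4 give

$$
|\alpha_0|\le\|x-x_\delta\|\le2(f_*+2\delta)\le82R .
$$

Hence $\epsilon R/4<|\alpha|\le82R$. Let $j$ be the largest integer with $2^{-j}R\ge|\alpha|/100$. Then $0\le j\le\log_2(400/\epsilon)$ and $2^{-j}R<|\alpha|/50$. So $S$ contains a number $t=\lambda\alpha$ with $\lambda\in[\frac1{100},\frac1{50}]$.

For this $t$ we have $tu=\lambda(b-x)$. Apply Lemma 5, using that $x$ is $\delta$-centered and that $W_\delta(x)\le\frac32W_\delta^*$ by Lemma 3:

$$
\Delta_\delta(x')\le(1-\lambda)\frac{\delta^2W_\delta^*}{12}+3\lambda^2\delta^2W_\delta^*
=(1-\lambda+36\lambda^2)\frac{\delta^2W_\delta^*}{12}\le0.995\cdot\frac{\delta^2W_\delta^*}{12}.
$$

The last step holds because the convex function $1-\lambda+36\lambda^2$ equals $0.9936$ and $0.9944$ at the two ends of $[\frac1{100},\frac1{50}]$.

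Finally, $\delta^2-\eta^2\le\delta^2/1500$, so Lemma 2 yields

$$
\Delta_\eta(x')\le\Big(0.995+\frac6{1500}\Big)\frac{\delta^2W_\eta^*}{12}=0.999\cdot\frac{\delta^2W_\eta^*}{12}\le\frac{\eta^2W_\eta^*}{12}.\qquad∎
$$

### B.3 Putting It All Together

**Proof of Theorem 1.** Since $20R\,(1-\frac1{3000})^K\le\epsilon R/4$, the loop runs at most $K=O(L)$ times.

By Lemma 4, $x$ is $\delta$-centered before the first iteration. Condition on any history in which it is $\delta$-centered at the start of a given iteration. By Lemma 3, some drawn index is good except with probability at most $2^{-m}\le q/K$. In that case, Lemma 6 shows that the new $x$ is centered for the new $\delta$. A union bound over the iterations shows that, with probability at least $1-q$, the output is $\delta$-centered for some $\delta\le\epsilon R/4$. Lemma 4 then gives

$$
f(x)\le f_*+\epsilon R/2\le(1+\epsilon)f_* .
$$

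It remains to bound the cost of an iteration. Computing $p^\delta(x)$ and $T_\delta(x)$, drawing one index, and evaluating $f_\delta$ at one point each take $O(nd)$ time.

For a drawn index $i$, the function $\varphi(t)=f_\delta(T_\delta(x)+t\,u_i(x))$ is convex. List $S$ as $t_1<t_2<\cdots$. If $\varphi(t_k)\le\varphi(t_{k+1})$, then no element after $t_k$ has a smaller value than $t_k$. Otherwise, no element before $t_{k+1}$ has a smaller value than $t_{k+1}$. Binary search therefore finds an exact minimizer of $\varphi$ over $S$ with $O(\log|S|)=O(\log L)$ evaluations.

The total time is $O(K\cdot m\cdot\log L\cdot nd)$, and $m=O(\log(L/q))$. ∎

**Remark (sparse input).** Suppose the $a_i$ have $N$ nonzero coordinates in total. Using $\|x-a_i\|^2=\|x\|^2-2\langle x,a_i\rangle+\|a_i\|^2$, each operation charged $O(nd)$ above takes time $O(N+n+d)$. This is $O(N)$ once unused coordinates are deleted and all points at the origin are merged. So the refinement for sparse input noted in [4] also holds for Algorithm 1.
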